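\documentclass[10pt]{article}
\usepackage{paralist,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\begin{document}

\title{\textbf{Scheduling Sensors with Any Connected Planar Neighborhood Within a Constant Factor of the Clique Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that every point of a planar lattice carries a sensor, and that
the interference ranges are translates of one finite connected shape.
Sensors with pairwise intersecting ranges need distinct time slots, so
the largest size of such a set is a lower bound on the length of a
collision-free schedule. It is shown that this bound is tight up to an
absolute, though very large, constant factor for every connected shape.
On the square lattice, a schedule within this factor of the optimum can
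be computed in polynomial time. Both results come from a converse to
Minkowski's volume bound: up to an absolute constant, the number of
translates of a connected polygon that can be packed per unit area is
determined by the largest centered parallelogram in its difference set.
No constant factor is possible for disconnected shapes.
\end{abstract}

\section{Introduction}
Consider sensors on the points of a lattice $L$, where a broadcast from
the point $t$ affects the sensors in $t+N$ for a fixed finite set $N$.
A periodic schedule gives each sensor one of $m$ time slots. It is
\textit{collision-free} if sensors that share a slot affect disjoint
sets. Klappenecker, Lee, and Welch~\cite{klw} showed that the optimal
number of slots is $|N|$ when $N$ tiles the lattice. The tiling provides
the schedule. Optimality follows because the $|N|$ sensors in $N$
conflict pairwise, that is, they form a \textit{clique}.

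The shape $N$ is dictated by the antenna, and it need not tile. Then
$|N|$ may be far from the truth. For instance, a cross with four arms
of length $\ell$ has $4\ell+1$ points, but it turns every square block of
$(\ell+1)^2$ sensors into a clique. One would like to know whether
cliques always account for the number of slots, and whether a good
schedule can still be found quickly. We answer both questions, up to a
constant factor, for all connected neighborhoods in the plane.

\paragraph{Related Work.}
The case of tiles is well understood in the plane. Wijshoff and van
Leeuwen~\cite{wvl} and Beauquier and Nivat~\cite{bn} characterized the
polyominoes that tile by translation, and Bhattacharya~\cite{bhatt} proved
that every tile of $\Z^2$ tiles periodically. In dimension three, Demaine
and Langerman~\cite{dl} showed that tiling by translates of one connected
shape is undecidable.

The convex case is also well understood. Rogers~\cite{rogers} proved that
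a convex disk has a densest translative packing that is a lattice
packing. Kim, Kostochka, and Nakprasit~\cite{kkn} showed that translates of a
planar convex set with clique number $\omega$ can be colored with
$3\omega-2$ colors; see da Fonseca and Dutta~\cite{fd} for recent
approximation algorithms.

Without convexity, such statements can fail. Bezdek and
Kert\'esz~\cite{bk} found a polygon whose translates pack more densely
than in any lattice arrangement. Pawlik et al.~\cite{pawlik} showed that
triangle-free intersection graphs of connected sets, even of line
segments, can have arbitrarily large chromatic number. For an arbitrary
polyomino $N$, greedy coloring uses at most $|N|^2$ slots and so is within
a factor $|N|$ of the optimum. We are not aware of an earlier guarantee
that is independent of the shape. The difficulty is that a polyomino can
interlock with its translates through long winding fingers, so that its
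convex hull says little about its packings.

Our proofs start from Hopf's form~\cite{hopf} of the universal chord
theorem, and from a crossing argument of the kind that Sinden~\cite{sinden}
used for strings. We also use Ruzsa's covering argument~\cite{ruzsa}.

\paragraph{Contributions.}
We prove the following results (the terms are defined in Section~2).
\begin{compactenum}[1)]
\item For every connected neighborhood in a planar lattice, the optimal
number of slots is at most an absolute constant times the size of a
largest clique.
\item The translative packing density of every connected polygon is
determined up to an absolute constant by the largest centered
parallelogram in its difference set. This density is achieved, up to the
constant, by repeating a straight run of translates along a lattice.
\item For connected neighborhoods in $\Z^2$, a schedule within a constant
factor of the optimum can be computed in polynomial time.
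\item For disconnected neighborhoods in $\Z^2$, the ratio between the
optimum and the clique bound is unbounded.
\end{compactenum}
The constant that we obtain is far too large for practical use. Its
point is that it does not depend on the shape or on the lattice.

\section{Packings and Near-Optimal Schedules}
A \textit{region} is a nonempty connected open set $P\subset\R^2$ that is
the interior of a finite union of closed triangles. Holes are allowed. We
denote by $\mu(P)$ the supremum of the areas of the closed parallelograms
that are centered at $0$ and contained in the difference set $P-P$.

Let $z$ be a vector, $n\ge1$ an integer, and $\Lambda$ a lattice in $\R^2$.
We call $(z,n,\Lambda)$ a \textit{run packing} of $P$ if the sets
$$P+\lambda+iz\qquad(\lambda\in\Lambda,\ 0\le i<n)$$
are pairwise disjoint for distinct pairs $(\lambda,i)$. It places
$n/\det\Lambda$ translates per unit area.

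\begin{theorem}\label{th:pack}
There is an absolute constant $K$ such that every region $P$ has a run
packing with $\det\Lambda\le 2Kn\,\mu(P)$. No packing by translates of $P$
has more than $4/\mu(P)$ translates per unit area.
\end{theorem}

The second assertion is Minkowski's argument: if $\Pi\subseteq P-P$ is a
centered parallelogram, then translation vectors that pack $P$ also pack
$\frac12\Pi$. The first assertion is proved in Section~4. Here we derive
its consequence for schedules.

Let $L$ be a lattice in $\R^2$, and let $V$ be the open Voronoi region
about $0$. A \textit{neighborhood} is a finite set $N\subset L$ containing
$0$. Let $P$ be the interior of the union of the closed Voronoi regions
about the points of $N$. We call $N$ \textit{connected} if $P$ is
connected. Polyominoes and polyhexes, with or without holes, are examples.
Since $N+V$ is open and dense in $P$, we have
\begin{equation}\label{eq:diff}
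P-P=(N-N)+2V,\qquad 2V\cap L=\{0\},\qquad (P-P)\cap L=N-N.
\end{equation}
Two distinct sensors \textit{conflict} if their difference lies in $N-N$.
We write $\omega(N)$ for the largest size of a clique, and $\chi(N)$ for
the least number of slots in a collision-free schedule.

\begin{theorem}\label{th:sched}
Every connected neighborhood $N$ in a planar lattice satisfies
$$\omega(N)\le\chi(N)\le 64K\,\omega(N).$$
\end{theorem}
\begin{proof}
The first inequality is clear. Let $\Pi$ be a centered parallelogram whose
lattice points all lie in $N-N$. By averaging, some translate of
$\frac12\Pi$ contains at least $\operatorname{area}(\Pi)/(4\det L)$ points
of $L$. These points form a clique, so
\begin{equation}\label{eq:clique}
\operatorname{area}(\Pi)\le4\,\omega(N)\det L.
\end{equation}
In particular, $\mu(P)\le4\,\omega(N)\det L$ by~(\ref{eq:diff}).

Now let $(z,n,\Lambda)$ be any run packing of $P$. Put
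$S=\{iz\,|\,0\le i<\lceil n/2\rceil\}+\frac12V$. As $V\subseteq P$, the set
$S$ has area at least $(n/8)\det L$, and its translates by $\Lambda$ are
disjoint. Choose a maximal family of points $c_1,\dots,c_m$ in $L$ such that
the sets $c_j+S+\Lambda$ are pairwise disjoint. Comparing areas modulo
$\Lambda$ gives
\begin{equation}\label{eq:slots}
m\le\frac{8\det\Lambda}{n\det L}.
\end{equation}
By maximality, every sensor lies in some set $c_j+(S-S)+\Lambda$. We give it
the least such $j$ as its slot.

Two sensors in the same slot differ by $\lambda+iz+v$ with
$\lambda\in\Lambda$, $|i|<n$, and $v\in2V$. If this difference lies in $N-N$,
then $\lambda+iz\in P-P$. The packing property forces $\lambda=0$ and $i=0$.
The difference then lies in $2V\cap L$, so the two sensors coincide. Thus the
schedule is collision-free. For the packing of Theorem~\ref{th:pack}, the
bound~(\ref{eq:slots}) is at most $64K\omega(N)$.
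\end{proof}

\section{Chords of Connected Sets}
A vector is a \textit{chord} of a set $M\subset\R^2$ if it lies in $M-M$, and
it is \textit{free} for $M$ otherwise. Both properties are preserved by a
change of sign. We call $M$ \textit{linked} if any two of its points are
joined by a polygonal path in $M$. A \textit{drawing} is a connected finite
union of closed segments. Any finitely many chords of a linked set $M$ are
chords of one drawing $G\subseteq M$, and all vectors free for $M$ are free
for $G$.

Let $x,y$ be linear coordinates in the plane, not necessarily orthogonal. A
\textit{strand} across the slab $\alpha\le x\le\beta$ is a simple polygonal
arc that has one end on each boundary line and lies otherwise in the open
slab. Disjoint strands are ordered from bottom to top. We use two standard
facts of plane topology.
\begin{compactenum}[\bf P1.]
\item If two drawings $A,B$ satisfy $x(A)\supseteq x(B)$ and
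$y(B)\supseteq y(A)$, then they intersect.
\item Suppose that a drawing $G$ misses two disjoint strands and contains no
strand between them. Then a polygonal path that avoids $G$ joins the two
strands inside the part of the slab between them.
\end{compactenum}

\begin{lemma}\label{le:free}
Let $u$ and $v$ be free for a linked set $M$.
\begin{compactenum}[\rm(a)]
\item If $v$ is a positive multiple of $u$, then $u+v$ is free. In particular,
all nonzero integer multiples of $u$ are free.
\item If $u$ and $v$ are linearly independent, then either all nonzero vectors
$iu+jv$ with integers $i,j\ge0$ are free, or all nonzero vectors $iu-jv$ with
integers $i,j\ge0$ are free.
\end{compactenum}
\end{lemma}
\begin{proof}
Part (a) is Hopf's theorem. Suppose that $u+v$ is a chord of a drawing
$G\subseteq M$, and let the $x$-axis be parallel to $u$. By \textbf{P1}, the
drawing $G\cup(G+u+v)$ meets $G+u$. Hence $u$ or $v$ is a chord.

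For (b), we first consider nonparallel segments $[a,c]$ and $[b,d]$ that
cross at an interior point of both. If $c-a$ and $d-b$ are chords of a drawing
$G\subseteq M$, then so is a side of the quadrilateral $abcd$. Indeed, choose
coordinates in which $[b,d]$ is horizontal and $[a,c]$ is vertical, and apply
\textbf{P1} to $(G+b)\cup(G+d)$ and $(G+a)\cup(G+c)$.

Now use $u,v$ as a basis, and consider only integer points. By (a), there are
no nonzero chords on the axes. Seeking a contradiction, suppose that there are
chords $p$ and $q$ whose two coordinates have a positive and a negative
product, respectively. Choose them with $|\det(p,q)|$ minimal. Both are
primitive by (a), and $|\det(p,q)|\ge2$. Hence there is an integer point
$g=\alpha p+\beta q$ with $0<\alpha,\beta<1$. The segments $[0,p]$ and
$[g-q,g]$ cross, so one of $g$, $g-p$, $g-q$, $g-p-q$ is a chord. This chord
is nonzero, so it lies off the axes, and its coefficients with respect to $p,q$
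have absolute value less than $1$. It can therefore replace $p$ or $q$ and
decrease the determinant, a contradiction.
\end{proof}

The next lemma is the topological core of the proof. It gives a condition
under which every part of a drawing that has nearly the full width must also
have nearly the full height.

\begin{lemma}\label{le:height}
Let $G$ be a drawing and $t>0$. Suppose that vectors $s,s',a,b$ satisfy the
following conditions:
\begin{compactenum}[\bf H1.]
\item $s'-s$ is a chord of $G$.
\item The vectors $s,\ s',\ a,\ b,\ a-s,\ a-s',\ b-s,\ b-s'$ are free for $G$ and
have positive $y$-coordinates.
\item $x(s)+t<x(a)\le-t$ and $t\le x(b)<x(s')-t$.
\end{compactenum}
If $A\subseteq G$ is a drawing and $x(A)$ comes within $t$ of both ends of the
interval $x(G)$, then $y(A)$ comes within $\max\{y(a),y(b)\}$ of both ends of
$y(G)$.
\end{lemma}
\begin{proof}
It suffices to treat the upper end, since we can replace $G,A$ by $-G,-A$. Let
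$x(G)=[0,W]$, and put $\alpha=t+x(b)$ and $\beta=W-t+x(a)$. We have
$W\ge x(s'-s)$ by \textbf{H1}, so \textbf{H3} gives
$$0<\alpha<x(s')\le W+x(s)<\beta<W.$$
All strands below are strands across the slab $\alpha\le x\le\beta$.

The drawings $G+s$ and $G+s'$ intersect. Let $\pi$ be a simple path that starts
at a leftmost point of $G+s$, runs in $G+s$ until it first meets $G+s'$, and
then runs in $G+s'$ to a rightmost point. Its first part has $x<\beta$, and its
second part has $x>\alpha$. All its visits to the line $x=\alpha$ thus precede
all its visits to $x=\beta$. Therefore $\pi$ contains exactly one strand $S_0$.
By \textbf{H2} and \textbf{H3}, the path $\pi$ misses each of $G$, $G+a$, $G+b$,
and $x(\pi)$ contains their $x$-ranges.

We claim that every strand of $G$ lies below $S_0$. Suppose that one lies above
$S_0$. By \textbf{P2}, we can join it within the slab to a horizontal segment
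above all of $\pi$, while avoiding $\pi$. Since $y(s),y(s')>0$, the drawing $G$
also has a point below all of $\pi$. The union of $G$ and the joining path then
meets $\pi$ by \textbf{P1}, a contradiction. Each of $G+a$ and $G+b$ has a point
above all of $\pi$, by \textbf{H2}. The same argument therefore shows that all
their strands lie above $S_0$.

Now suppose that $\max y(A)+\max\{y(a),y(b)\}<\max y(G)$. Then the $y$-ranges
of $A+a$ and $A+b$ lie in $y(G)$. Both drawings miss $G$, and
$$x(A+a)\supseteq[0,\beta],\qquad x(A+b)\supseteq[\alpha,W].$$
Choose a strand in each of them. Both strands lie above $S_0$. If they are
disjoint, then $G$ has no strand between them, and \textbf{P2} joins them by a
path that avoids $G$ and stays in their combined $y$-range. In either case we
obtain a drawing that misses $G$, whose $x$-range contains $x(G)$, and whose
$y$-range lies in $y(G)$. This contradicts \textbf{P1}.
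\end{proof}

\section{Existence of Packings}
We now prove Theorem~\ref{th:pack}. The plan is as follows. If there is no dense
run packing, then the region has long chords in a narrow cone that is bounded by
free vectors (Lemma~\ref{le:narrow}). At a given scale, two such cones cannot
have very different directions (Lemma~\ref{le:compat}). Repeatedly contracting
the plane along this direction will produce chords of unbounded length.

Let $P$ be a region and $F=P-P$. The set $F$ is a bounded open neighborhood of
$0$. Let $z$ be a point of its boundary, so that $z$ is free and the closures of
$P$ and $P+z$ share a point $p$. For $n\ge1$, we call
$$M=\bigcup_{i=0}^{n-1}(P+iz)\ \cup\ \{p+iz\,|\,0\le i\le n-2\}$$
a \textit{thickening} of $P$ with \textit{step} $Z=nz$. It is linked, since $p$
can be reached by a segment from both $P$ and $P+z$. For $q\in P$, the open set
$P+p-q$ contains $p$ and hence meets $P$, so $p-q\in F$. It follows that
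\begin{equation}\label{eq:thick}
M-M=F+\{iz\,|\,|i|<n\}.
\end{equation}
By Lemma~\ref{le:free}(a), the step $Z$ is free for $M$. If a lattice $\Lambda$
contains no nonzero chord of $M$, then $(z,n,\Lambda)$ is a run packing of $P$.

We choose the unit of length so that the following condition holds.
\begin{compactenum}[\bf N1.]
\item Every centered parallelogram of area $4$ contains a vector that is free
for $P$.
\end{compactenum}
This condition is invariant under linear maps of determinant $1$. Let $z$ be a
shortest free vector of $P$, and put $\sigma=|z|$ and $R=2/\sigma$. By
\textbf{N1}, we have $\sigma\le\sqrt2\le R$. The \textit{standard thickening} of
$P$ uses this vector $z$ and $n=\lceil R/\sigma\rceil$. It satisfies
\begin{equation}\label{eq:std}
R\le|Z|\le2R,\qquad n\ge R^2/2.
\end{equation}

\begin{lemma}\label{le:approx}
Assume \textbf{N1}. Every vector $\tau$ with $|\tau|>4R$ lies within distance
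$2\sqrt{R|\tau|}$ of a vector that is free for $P$.
\end{lemma}
\begin{proof}
Put $\ell=\sqrt{R|\tau|}\ge1$. The centered rectangle with half-length $\ell$
along $\tau$ and half-width $1/\ell$ contains a free vector $w$, and
$\sigma\le|w|\le2\ell$. The distance from $\tau$ to the line $\R w$ is at most
$|\tau|/(\ell\sigma)=\ell/2$. Thus some integer multiple of $w$ lies within
$2\ell<|\tau|$ of $\tau$. This multiple is nonzero, so it is free.
\end{proof}

Put $\theta=10^{-6}$. We call vectors $u,v$ \textit{close} if
$|u-v|\le\theta|u|$. A \textit{narrow pair} for $M$ consists of two close,
linearly independent vectors $u,v$ that are free for $M$, such that some nonzero
vector $iu+jv$ with integers $i,j\ge0$ is a chord of $M$. By
Lemma~\ref{le:free}(b), all chords of $M$ in $\Z u+\Z v$ then lie in the cone
spanned by $u$ and $v$, or in its negative.

\begin{lemma}\label{le:narrow}
There is an absolute constant $B\ge1$ with the following property. Assume
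\textbf{N1}, and let $M$ be the standard thickening. If every lattice of
determinant at most $B^2R^2$ contains a nonzero chord of $M$, then $M$ has a
narrow pair $u,v$ with $|u|\le BR$.
\end{lemma}
\begin{proof}
Every vector constructed below has length at most an absolute constant times
$R$. We take $B$ to be the largest of these constants. Seeking a contradiction,
suppose that there is no narrow pair with $|u|\le BR$. Together with
Lemma~\ref{le:free}(a), this gives the following rule.
\begin{compactenum}[\bf S1.]
\item If $u,v$ are close and free for $M$, and $|u|\le BR$, then $u+v$ is free
for $M$.
\end{compactenum}

Use orthonormal coordinates in which $z$ points upward. Put
$\varepsilon=\theta/100$, $J=\varepsilon^{-2}$, and $\rho=8\varepsilon^{-3}R$. For
each integer $k$ with $|k|\le J$, Lemma~\ref{le:approx} gives a vector $w_k$ that
is free for $P$ and lies within $\varepsilon\rho$ of the point
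$(\rho,k\varepsilon\rho)$. Call $w_k$ \textit{upper} if $w_k+iz$ is free for $P$
for all $i\ge0$, and \textit{lower} if this holds for all $i\le0$. By
Lemma~\ref{le:free}(b), each $w_k$ is upper or lower. By~(\ref{eq:thick}), the
vector $w_k+jZ$ is free for $M$ whenever $w_k$ is upper and $j\ge1$, and whenever
$w_k$ is lower and $j\le-1$.

Let $q_\nu(j)$ be the probability that a simple random walk started at the integer
$j\ge0$ visits $0$ within $\nu$ steps. Put $J'=16\varepsilon^{-4}$. Since the walk
is recurrent, there is an absolute constant $t\ge1$ such that $q_t(j)\ge1/2$ for
all $0\le j\le J'$.

We claim that there is a vector $w$ with $\rho/2\le x(w)\le2\rho$ and
$|y(w)|\le2\rho/\varepsilon$ such that
\begin{equation}\label{eq:column}
2^t(w+jZ)\text{ is free for }M\text{ for all }j\in\Z\text{ with }
|y(w+jZ)|\le\rho/(2\varepsilon).
\end{equation}
If $w_{-J}$ is upper, we can take $w=w_{-J}$. If $w_J$ is lower, we can take
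$w=w_J$. Otherwise, there is an index $k$ such that $w_k$ is lower and $w_{k+1}$ is
upper. Put $f=w_{k+1}+Z$ and $g=w_k-Z$, and take $w=(f+g)/2$. Then
$|f-g|\le4\varepsilon\rho$, and the integers $j$ in~(\ref{eq:column}) satisfy
$|j|\le J'$.

Write $\xi(p,j)=(1-p)f+pg+jZ$. We show by induction on $\nu\le t$ that
$2^\nu\xi(p,j)$ is free for $M$ whenever
$$0\le j\le J'+t-\nu,\qquad p\in2^{-\nu}\Z,\qquad 0\le p\le q_\nu(j).$$
For $\nu=0$, the vectors in question are $g$ and $f+jZ$ with $j\ge0$, which are
free. For the step from $\nu$ to $\nu+1$, put $j'=j-1$ and $j''=j+1$ if $j>0$, and
$j'=j''=0$ if $j=0$. Then $q_{\nu+1}(j)$ is the mean of $q_\nu(j')$ and $q_\nu(j'')$,
which both lie in $2^{-\nu}\Z$. Hence we can write $p=(p'+p'')/2$, where $(p',j')$
and $(p'',j'')$ are covered by the induction hypothesis. The vectors $\xi(p',j')$
and $\xi(p'',j'')$ have length at least $\rho/2$ and differ by at most
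$4\varepsilon\rho+4R\le5\varepsilon\rho$, so they are close. By \textbf{S1}, the
vector
$$2^\nu\xi(p',j')+2^\nu\xi(p'',j'')=2^{\nu+1}\xi(p,j)$$
is free. This completes the induction. Taking $\nu=t$ and $p=1/2$
gives~(\ref{eq:column}) for $j\ge0$. Exchanging $f$ with $g$, and $Z$ with $-Z$,
gives it for $j\le0$. The claim follows.

List the vectors in~(\ref{eq:column}) from bottom to top as $v_1,\dots,v_d$. Put
$\ell=\lfloor\rho/(2\varepsilon|Z|)\rfloor$, $v_0=-2^t\ell Z$, and
$v_{d+1}=2^t\ell Z$. All these vectors are free for $M$, and consecutive ones are
linearly independent and close. Indeed, after division by $2^t$, an inner pair has
difference at most $2R$ and lengths at least $\rho/2$. Each of the two outer pairs
has difference at most $3\rho$ and lengths at least $\rho/(3\varepsilon)$.

The lattice generated by $2^t\ell w$ and $2^t\ell Z$ has determinant at most
$B^2R^2$, so it contains a nonzero chord $c$ of $M$. We may assume $x(c)\ge0$. Then
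$c$ lies in the cone spanned by some $v_i$ and $v_{i+1}$. Our lattice is contained
in $\Z v_i+\Z v_{i+1}$, so $v_i,v_{i+1}$ is a narrow pair, a contradiction.
\end{proof}

\begin{lemma}\label{le:compat}
Let $M_1,M_2$ be thickenings of a region $P$ whose steps have length at most
$r/200$. For $i=1,2$, let $u_i,v_i$ be linearly independent vectors with lengths in
$[r,2r]$ that make an angle of at most $10^{-5}$ radians, and put
$\Lambda_i=\Z u_i+\Z v_i$. Suppose that
\begin{compactenum}[\bf C1.]
\item all chords of $M_i$ in $\Lambda_i$ lie in the cone spanned by $u_i,v_i$ or in
its negative,
\item $100\Lambda_i$ contains a nonzero chord of $M_i$.
\end{compactenum}
Then the lines $\R u_1$ and $\R u_2$ make an angle of less than $31^\circ$. Moreover,
$P$ has a chord of length at least $99r$ within $1^\circ$ of $u_1$.
\end{lemma}
\begin{proof}
By \textbf{C1} and \textbf{C2}, the lattice $\Lambda_i$ contains a chord of $M_i$ of
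length at least $100r$. Let $c_i$ be a shortest one, chosen in the cone spanned by
$u_i,v_i$. By~(\ref{eq:thick}), there is a vector $\zeta_i$ with
$|\zeta_i|\le r/200$ and the following two properties: $c_i+\zeta_i$ is a chord of
$P$, and if $\lambda$ is free for $M_i$, then $\lambda$ and $\lambda\pm\zeta_i$ are
free for $P$. The chord $c_1+\zeta_1$ proves the last assertion.

Seeking a contradiction, suppose that $\R c_1$ and $\R c_2$ make an angle of at
least $30^\circ$. Let $x,y$ be the coordinates in the basis
$c_1/|c_1|,\ c_2/|c_2|$. Then $|y(w)|$ is at most twice the distance from $w$ to
$\R c_1$, and $|x(w)|\le2|w|$. Let $G\subset P$ be a drawing that has both chords
$c_i+\zeta_i$, and put $h=r/100$.

Every chord of $M_1$ in $\Lambda_1$ that is shorter than $c_1$ is shorter than
$100r$, so it has $|y|\le h$ by \textbf{C1}. Furthermore, every point of the plane
lies within $4r$ in $x$, and within $h$ in $y$, of a point of $\Lambda_1$. Choose
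$s,a,b\in\Lambda_1$ this near to the points
$$(-50r,4h),\qquad(-10r,10h),\qquad(10r,10h),$$
respectively. The eight lattice vectors
$$s,\quad s+c_1,\quad a,\quad b,\quad a-s,\quad b-s,\quad a-s-c_1,\quad b-s-c_1$$
satisfy $|x|\le|c_1|-32r$ and $3h\le y\le11h$. They are shorter than $c_1$ and have
$y>h$, so they are free for $M_1$. Put $s'=s+c_1+\zeta_1$. Since
$|x(\zeta_1)|,|y(\zeta_1)|\le h$, the vectors $s,s',a,b$ satisfy \textbf{H1},
\textbf{H2}, and \textbf{H3} with $t=r$. Lemma~\ref{le:height} yields the following
statement about drawings $A\subseteq G$:
\begin{quote}
If $x(A)$ comes within $r$ of both ends of $x(G)$, then $y(A)$ comes within
$11h<r$ of both ends of $y(G)$.
\end{quote}
The same argument for $\Lambda_2$ gives this statement with $x$ and $y$ exchanged.

Write $x(G)=[x_0,x_1]$, where $x_1-x_0\ge99r$. Let $A$ be a strand of $G$ across the
slab $x_0+r\le x\le x_1$. By the first statement, $y(A)$ comes within $r$ of both ends
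of $y(G)$. By the second, $x(A)$ comes within $11h<r$ of $x_0$. This contradicts the
choice of $A$. Hence the angle between $\R c_1$ and $\R c_2$ is less than $30^\circ$,
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pack}]
Put $K=10^{12}B^2$. We show that every region satisfying \textbf{N1} has a run packing
with $\det\Lambda\le2Kn$. This suffices, since \textbf{N1} holds after scaling to
$\mu(P)=1$.

Let $D$ be the linear map $(x,y)\mapsto(x/2,2y)$. Fix a finite set of rotations with
rational entries such that every line can be turned to within $1^\circ$ of the
$x$-axis by one of them. Starting with $P_0=P$, we construct images $P_k$ of $P$ under
linear maps of determinant $1$. Let $M_k$ be the standard thickening of $P_k$, and let
$R_k$ be the corresponding value of $R$.

If some lattice of determinant at most $KR_k^2$ contains no nonzero chord of $M_k$,
then we stop. By~(\ref{eq:std}), we have found a run packing of $P_k$ with
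$\det\Lambda\le2Kn$, and it pulls back to $P$. Otherwise, Lemma~\ref{le:narrow} gives a
narrow pair $u_k,v_k$ for $M_k$ with $|u_k|\le BR_k$. We choose a rotation $Q_k$ from
our set that turns $\R u_k$ to within $1^\circ$ of the $x$-axis, and put
$P_{k+1}=DQ_kP_k$. Notice that $R_k/2\le R_{k+1}\le2R_k$.

Suppose that the construction stops neither at stage $k$ nor at stage $k+1$. The region
$P_{k+1}$ has the two thickenings $DQ_kM_k$ and $M_{k+1}$, with steps of length at most
$4R_k$. Consider the pairs $(DQ_ku_k,DQ_kv_k)$ and $(u_{k+1},v_{k+1})$. In each pair, the
lengths are at most $3BR_k$, and the difference is at most $4\theta$ times the length of
the first vector. Put $r=1000BR_k$, and multiply each pair by a positive integer so that
its lengths lie in $[r,2r]$. Condition \textbf{C1} holds because the pairs come from narrow
pairs. Condition \textbf{C2} holds because
$$(200r)^2\le K\min\{R_k,R_{k+1}\}^2.$$
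The line through $DQ_ku_k$ is within $4^\circ$ of the $x$-axis. By Lemma~\ref{le:compat},
the line $\R u_{k+1}$ is within $35^\circ$ of the $x$-axis, so $Q_{k+1}$ turns lines by at
most $36^\circ$. The lemma also shows that $P_{k+1}$ has a chord of length at least $1$
within $5^\circ$ of the $x$-axis.

We pull this chord back to $P_0$. If a vector is within $60^\circ$ of the $x$-axis, then
$D^{-1}$ multiplies its length by at least $\sqrt{19}/4>1.08$ and brings it within
$24^\circ$ of the $x$-axis. For $1\le j\le k$, the rotation $Q_j^{-1}$ then leaves it within
$60^\circ$ of the $x$-axis. Hence $P$ has a chord of length at least $1.08^{k+1}$. Since $P$
is bounded, the construction stops after $O(\log(2+\operatorname{diam}P))$ stages.
\end{proof}

\section{Computing a Schedule}
The logarithmic bound on the number of stages keeps the parameters of the packing small. It
therefore leads to an algorithm.

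\begin{theorem}\label{th:alg}
Given a connected neighborhood $N\subset\Z^2$ as a list of points, one can compute in time
polynomial in $|N|$ a collision-free schedule with at most $64K\omega(N)\le64K\chi(N)$ slots.
The schedule is given as a table of slots modulo a sublattice of polynomial index.
\end{theorem}
\begin{proof}
We first show that $P$ has a run packing with $\det\Lambda\le8Kn\,\omega(N)$ such that $n$, and
all numerators and denominators in $z$ and in a basis of $\Lambda$, are bounded by a fixed
polynomial in $|N|$.

Run the construction of Section~4 with the unit of length $2^j$, where
$\omega(N)<4^j\le4\omega(N)$. Notice that $\omega(N)\le|N|^2$. By~(\ref{eq:clique}), condition
\textbf{N1} holds, and the free vector that it provides can always be taken from the original
lattice $\Z^2$. The construction ends at a stage $k=O(\log(2|N|))$. The map from $P$ to $P_k$ is a
product of $k$ matrices from a fixed finite set of rational matrices. Thus its entries, and those
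of its inverse, have polynomially bounded numerators and denominators. The numbers $R_k$ and $n$
are polynomially bounded as well.

In the original coordinates, the vector $z$ minimizes a quadratic form, given by this map, on the
boundary of $(N-N)+(-1,1)^2$. That boundary consists of unit segments of the integer grid. Hence
$z$ is rational, with polynomially bounded numerators and denominators. The assumption that
lattices contain chords of $M_k$ is used only for the lattice at the end of
Lemma~\ref{le:narrow} and for the lattices in \textbf{C2}. We may therefore stop only when one of
these lattices has no nonzero chord. Each of them is generated by integer combinations of $z$ and
of points of $\Z^2$, whose lengths at stage $k$ are $O(R_k)$. This proves the assertion.

The algorithm enumerates all triples $(z,n,\Lambda)$ within the polynomial bound. It tests the
packing property by listing the vectors $\lambda+iz$ with $|i|<n$ and length at most
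$\operatorname{diam}P$. Among the run packings, it keeps one that minimizes $(\det\Lambda)/n$. The
sublattice $\Lambda\cap\Z^2$ has polynomial index in $\Z^2$. So the points $c_j$ in the proof of
Theorem~\ref{th:sched} can be chosen greedily among its cosets, and the slot of each coset can be
tabulated. By~(\ref{eq:slots}), at most $64K\omega(N)$ slots are used.
\end{proof}

\section{Disconnected Neighborhoods}
One might wonder whether connectivity is only a convenience of the proof. It is not. We use two
classical facts. By Euler's case of Fermat's theorem, the sum of two positive cubes is not a cube.
By the theorem of Furstenberg and S\'ark\"ozy~\cite{sarkozy}, a subset of $\{1,\dots,q\}$ in which
no two elements differ by a positive cube has size $o(q)$.

\begin{theorem}
The ratio $\chi(N)/\omega(N)$ is unbounded as $N$ ranges over all neighborhoods in $\Z^2$.
\end{theorem}
\begin{proof}
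Given $\delta>0$, choose $q$ such that the subsets just described have size at most $\delta q$. Let
$E$ be the set of cubes in $[0,q]$, and let $\ell$ be large in terms of $q$. With intervals denoting
sets of integers, put
$$N=(\{0\}\times[-\ell,\ell])\ \cup\ ([-\ell,\ell]\times10\ell E).$$
Then $N-N$ consists of the squares $[-\ell,\ell]^2\pm(0,10\ell e)$ with $e\in E$, the segment
$\{0\}\times[-2\ell,2\ell]$, and some points with $|x|\le2\ell$ and $y\in10\ell\Z$.

Consider the blocks $[0,\ell]^2+(0,10\ell k)$ for $1\le k\le q$. Each block is a clique. Two blocks
whose indices differ by a cube together form a clique. Thus one slot serves at most $\delta q$ sensors
in these blocks, and $\chi(N)\ge\ell^2/\delta$.

A clique occupies at most $2\ell+1$ columns. Its rows lie in at most $10q+3$ consecutive intervals of
$\ell$ integers each. Call an interval \textit{heavy} if it contains at least three of these rows.
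Suppose that seven intervals are heavy. From the first, fourth, and seventh of them, choose three rows
that are distinct modulo $10\ell$. Their pairwise distances exceed $2\ell$, so each distance is within
$\ell$ of $10\ell$ times a positive cube. Two of these cubes add up to the third, which is impossible.
Therefore $\omega(N)\le(2\ell+1)(6\ell+20q+6)\le13\ell^2$, and the ratio is at least $1/(13\delta)$.
\end{proof}

\section{Conclusions}
We have shown that the clique argument, which certifies the optimality of schedules derived from tilings,
is accurate up to an absolute constant for every connected planar neighborhood. The same lower bound
applies to schedules that are not periodic in time, or that give a sensor several slots per period, since
at most one member of a clique can broadcast at any moment. Such schedules can therefore improve the
broadcast rate guaranteed to every sensor by only a constant factor. Our schedules can also be restricted
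to a finite deployment, and the guarantee persists if the deployment contains a largest clique.

Two questions remain open. The first is the best constant in Theorem~\ref{th:sched}. Most of our loss
comes from the random walk in Lemma~\ref{le:narrow}. The second is whether one can always take $n=1$ in
Theorem~\ref{th:pack}. That would bound the ratio between the translative and the lattice packing density
of every connected polygon. Our proof uses runs to keep the scale $R$ under control when the region has a
very short free vector, and it does not give this stronger statement.

\end{document}
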